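\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\U{\mathsf U}
\def\Uad{\mathsf U_{\rm ad}}
\def\V{\mathsf V_0}
\def\A{\mathcal A}
\def\D{\mathcal D}
\def\Dup{\overline D}
\def\Jlow{\underline J}
\def\maj{\overline M}
\def\be{\mathbf e}
\def\bq{\mathbf q}
\def\eps{\varepsilon}
\def\err{{\rm err}}
\def\errlow{\underline{\rm err}}
\def\errup{\overline{\rm err}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Two-sided error estimates, uniform in the control cost, for box
constrained elliptic control problems with energy norm tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control problems are considered in which a scalar second order elliptic
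equation is controlled in the domain or through a Neumann condition, the control
obeys measurable pointwise bounds, and the state is tracked in the energy norm.
Guaranteed two-sided bounds are derived for the amount by which the cost of an
arbitrary admissible control exceeds the optimal cost. They come from nonlinear
boundary value problems on the vertex patches of a fixed mesh, coupled by a
piecewise polynomial vector field of degree $n$. Up to the residuals of the linear
state equation and of the patch problems, the relative distance between the bounds
is at most $C/(n+1)$. The constant is explicit and does not depend on the control
cost $\alpha$, the constraints, the control, or the mesh size. If the coupling is
omitted and a Galerkin solution of any degree is used instead, the enclosure of the
optimal cost loses at most a logarithm of $1/\alpha$ in the plane and a fractional
power in higher dimensions. For measurable bounds, no guaranteed sum of local
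indicators has a better order. No estimate of the computational work is claimed.
\end{abstract}

\section{Introduction}

Let $J$ be the cost functional of an elliptic control problem with energy norm
tracking, and let $u$ be the optimal control. Extending \cite{GHR,Repin}, Mali
\cite[Th.~3.5]{Mali} proved that $\err^2(v)=J(v)-J(u)$ is the supremum of one
family of computable functionals and the infimum of another. These extrema run over
infinite dimensional spaces, and the theorem does not say how close a given choice
comes to them. If the auxiliary state is confined to a fixed finite dimensional
space, the upper bound can be too large by a factor of order $1/\alpha$, where
$\alpha$ is the control cost (Example \ref{ex:fixed}).

Here, a quantitative form of that theorem is proved (Theorem \ref{th:main}). The
control problem enters the new bounds only through problems on vertex patches and
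finitely many coupling parameters. Up to the residuals of the state equation and of
the patch problems, the relative accuracy is explicit and uniform in $\alpha$, in the
constraints, and in $v$. No regularity of the data is needed and no oscillation terms
appear. The setting is narrower than the abstract one of \cite{Mali}. It consists of
the two model problems of that paper, with variable coefficients and box constraints
(see also Remark \ref{re:ball}).

Functional bounds for $L^2$ tracking are given in \cite{Wolfmayr}. The duality gap
estimators of \cite{BK,Gazca} are efficient for the sum of a primal and a dual error,
whereas $\err^2(v)$ is a primal error alone. For a wider class of control problems
and another error measure, the upper and lower bounds of \cite{GKVW} differ by
$O(\alpha^{-1/2})$ in norm. Without constraints, the distributed problem reduces to a
reaction-diffusion equation with a constant reaction coefficient, for which robust
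estimates are known \cite{Verfurth,SV}. Among nonlinear problems, the closest results
concern the energy of obstacle problems, up to oscillation \cite{ZVKG}, and an
augmented energy difference \cite{HMRV}.

Section \ref{se:mod} fixes the notation. In Sect.~\ref{se:est}, a majorant of the
optimal cost is built from patch problems of the kind introduced for linear equations
in \cite{BR,CF}. Keeping finitely many continuity conditions between subproblems is
an idea from domain decomposition \cite{FETI}. Convex combinations and truncations are
used to decompose nonlinear problems in \cite{Tai,Park}. The efficiency of the
majorant is determined with the coupling (Theorem \ref{th:coupled}) and without it
(Theorem \ref{th:local}).

The examples of Sect.~\ref{se:ex} show that the loss in the second case cannot be
avoided. They use sets of small capacity, as in \cite{CM}. Sect.~\ref{se:alg}
describes the evaluation of the bounds. It also gives a finite recursion that is
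uniformly efficient up to the residual of the state equation.

\section{Elliptic optimal control problem}
\label{se:mod}

\subsection{Definitions}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain with
a conforming simplicial mesh $\mathcal T$. Let $\Gamma_D$ be a non-empty union of
closed boundary faces, $\Gamma_N:=\partial\Omega\setminus\Gamma_D$, and
$\V:=\{q\in H^1(\Omega)\,|\,q=0\text{ on }\Gamma_D\}$. The coefficient $\A$ is a
measurable symmetric matrix with eigenvalues in
$[\underline c_T,\overline c_T]\subset(0,\infty)$ on $T\in\mathcal T$. Set
\[
(\xi,\zeta)_\A:=\int_\Omega\A\xi\cdot\zeta\,dx,\qquad
a(q,w):=(\nabla q,\nabla w)_\A,\qquad \en q:=\|\nabla q\|_\A .
\]
The control space is $\U:=L^2(\sigma)$. Here $\sigma$ is either the Lebesgue measure
on $\Omega$, and then $d_\sigma:=d$, or the surface measure on $\Gamma_N$, and then
$d_\sigma:=d-1$. In the second case, functions in $H^1$ are integrated through their
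traces. Norms with no subscript, or with a set as subscript, are $L^2(dx)$ norms.

For a vertex $x_i$, let $\psi_i$ be the hat function, $\omega_i$ the interior of its
support, and $h_i:={\rm diam}\,\omega_i$. The vertex is \emph{free} if
$x_i\notin\Gamma_D$. Define
\[
H_i:=\{e\in H^1(\omega_i)\,|\,e=0\text{ on the faces in $\Gamma_D$ that contain }x_i\}.
\]
Then $\psi_ie\in\V$ for $e\in H_i$. Since $\Omega$ is Lipschitz, the elements of a
patch are connected through faces. Hence the Poincar\'e inequality holds on
$\omega_i$, and the Friedrichs inequality holds in $H_i$ if $x_i$ is not free.

Fix an integer $n\ge0$. Let $\Xi_n$ be the space of discontinuous piecewise
polynomial vector fields of degree at most $n$, and let $\Pi_n$ be the
$(\cdot,\cdot)_\A$-orthogonal projection onto it. The weights
\[
\theta_i:=\frac{n}{n+1}\,\psi_i+\frac1{(n+1)(d+1)}\ \text{ in }\omega_i,\qquad
\theta_i:=0\ \text{ elsewhere},
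\]
sum to one almost everywhere. With $h_T:={\rm diam}\,T$, put
\begin{equation}\label{eq:eps}
\begin{gathered}
\kappa^2:=\max_{T\in\mathcal T}\frac{\overline c_T}{\underline c_T}\,
h_T^2\sum_i\big|\nabla\psi_i|_T\big|^2,\\
\eps:=(1+\kappa)\sqrt{\frac d{n+1}},\qquad C_\eps:=1+(1+\eps)^2 .
\end{gathered}
\end{equation}
The number $\kappa$ depends on the shapes of the elements and on the contrast of $\A$
inside them. It does not depend on their sizes or on jumps of $\A$ between them.

\subsection{Optimal control problem}

Let $\ell\in\V^*$, $y^d\in\V$, $u^d\in\U$, and $\alpha>0$. The bounds $u_\pm$ are
measurable and may take infinite values. The set
$\Uad:=\{v\in\U\,|\,u_-\le v\le u_+\}$ is assumed to be non-empty. The state
$y(v)\in\V$ and the cost are defined by
\begin{gather}
a(y(v),w)=\langle\ell,w\rangle+(v,w)_\U,\quad\forall w\in\V,\label{eq:state}\\
J(v):=\en{y(v)-y^d}^2+\alpha\|v-u^d\|_\U^2 .\nonumber
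\end{gather}
For $s\in\mathbb R$, let
\[
g(x,s):=\min_{u_-(x)\le b\le u_+(x)}\big\{\alpha(b-u^d(x))^2+2b\,(s-y^d(x))\big\}.
\]
The argument $x$ is omitted from now on. The minimum is attained at
\[
\hat v(s):=\min\big\{u_+,\max\{u_-,\,u^d+(y^d-s)/\alpha\}\big\}.
\]
The function $g$ is concave, $g'=2\hat v$, and $\hat v$ has Lipschitz constant
$1/\alpha$. The unique minimizer $u$ of $J$ in $\Uad$ satisfies $u=\hat v(y(u))$
\cite[Sect.~2.2]{Mali}. By \cite[Th.~3.4]{Mali}, every $v\in\Uad$ satisfies
\begin{equation}\label{eq:err}
\err^2(v):=J(v)-J(u)
=\en{y(v)-y(u)}^2+\alpha\|v-u\|_\U^2+\langle J'(u),v-u\rangle ,
\end{equation}
where the last term is non-negative.

\section{Estimates}
\label{se:est}

\subsection{Estimates for the state equation}

The facts in this subsection are from \cite{Mali}. With
$c_0:=\en{y^d}^2-2\langle\ell,y^d\rangle$, set
\[
\Jlow(v,q):=c_0+2\langle\ell,q\rangle-\en q^2+\alpha\|v-u^d\|_\U^2+2(v,q-y^d)_\U .
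\]
Expanding the squares and using (\ref{eq:state}) gives
\begin{equation}\label{eq:mikh}
J(v)=\Jlow(v,q)+\en{y(v)-q}^2,\quad\forall q\in\V .
\end{equation}
Below, $\maj$ denotes any number with
\begin{equation}\label{eq:maj}
\en{y(v)-q}\le\maj ,
\end{equation}
for instance a value of the functional majorant of \cite{Repin}. Making $\maj$ small
is a linear problem that involves neither $\alpha$ nor the constraints.

Minimization over the control gives the concave functional
\[
D(q):=\min_{v\in\Uad}\Jlow(v,q)=c_0+2\langle\ell,q\rangle-\en q^2+\int g(q)\,d\sigma .
\]
By (\ref{eq:mikh}) and $u=\hat v(y(u))$,
\begin{equation}\label{eq:dual}
D(q)\le D(y(u))=J(u),\quad\forall q\in\V .
\end{equation}

\subsection{Estimates for the cost functional}

The state is now replaced by independent local copies. Let $\mathbf V:=\prod_iH_i$,
and identify a function of $\V$ with the family of its restrictions. For
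$\be=(e_i)\in\mathbf V$, define
\begin{gather*}
G\be:=\sum_i\psi_ie_i\in\V,\qquad
[\be]^2:=\sum_i(\theta_i\nabla e_i,\nabla e_i)_\A,\\
m(\be):=\sum_im_i(e_i),\qquad m_i(e):=\nabla(\psi_ie)-\theta_i\nabla e .
\end{gather*}
For $q\in\V$, one has $Gq=q$, $[q]=\en q$, and $m(q)=0$. Thus $m$ measures the
disagreement of the copies.

\begin{Proposition}\label{pr:mis}
For all $\be\in\mathbf V$,
\[
\en{G\be}\le[\be]+\|m(\be)\|_\A,\qquad\|(I-\Pi_n)m(\be)\|_\A\le\eps\,[\be].
\]
\end{Proposition}
\begin{proof}
The first inequality follows from $\nabla G\be=\sum_i\theta_i\nabla e_i+m(\be)$ and
Jensen's inequality. On an element $T$, with sums over its vertices,
\begin{equation}\label{eq:split}
m(\be)=\sum_ie_i\nabla\psi_i+\frac1{n+1}\sum_i\Big(\psi_i-\frac1{d+1}\Big)\nabla e_i .
\end{equation}
The lower bound of $\theta_i$ gives
$\sum_i\|\nabla e_i\|_\A^2\le(n+1)(d+1)[\be]^2$. Since
$\sum_i(\psi_i-\frac1{d+1})^2\le\frac d{d+1}$ on $T$, the last term of
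(\ref{eq:split}) has squared $\A$-norm at most $\frac d{n+1}[\be]^2$.

Let $\partial_{ij}:=(x_i-x_j)\cdot\nabla$. The orthogonal polynomials of degree $k$ on
$T$ are eigenfunctions of $-\sum_{i<j}\partial_{ij}\psi_i\psi_j\partial_{ij}$ with
eigenvalue $k(k+d)$ \cite{BS}. Hence the $L^2(T)$ projection $\pi_n$ onto the
polynomials of degree $n$ satisfies
\[
\|e-\pi_ne\|_T^2\le\frac1{(n+1)^2}\sum_{i<j}\int_T\psi_i\psi_j|\partial_{ij}e|^2\,dx
\le\frac{d\,h_T^2\,\|\nabla e\|_T^2}{2(d+1)(n+1)^2}.
\]
The Cauchy--Schwarz inequality now gives
\[
\Big\|\sum_i(e_i-\pi_ne_i)\nabla\psi_i\Big\|_\A^2\le\frac{d\kappa^2}{n+1}[\be]^2 .
\]
Since $\sum_i(\pi_ne_i)\nabla\psi_i\in\Xi_n$, the second inequality follows.
\end{proof}

For $\bq\in\mathbf V$ and $\xi\in L^2(\Omega,\mathbb R^d)$, put
$\Psi(\bq):=\sum_i\int\psi_i\,g(q_i)\,d\sigma$ and
\begin{align*}
\D(\bq,\xi)&:=c_0+2\langle\ell,G\bq\rangle-[\bq]^2+\Psi(\bq)-2(\xi,m(\bq))_\A,\\
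\Dup(\xi)&:=\sup_{\bq\in\mathbf V}\D(\bq,\xi).
\end{align*}
Apart from $c_0$, the functional $\D$ is a sum of terms that each contain a single
$q_i$. The evaluation of $\Dup(\xi)$ therefore splits into independent concave
problems on the patches. The functional $\Dup$ is convex and may take the value
$+\infty$.

For $q\in\V$, expanding $[q+\be]^2$ and using
$\sum_i\theta_i\nabla e_i=\nabla G\be-m(\be)$ gives
\begin{equation}\label{eq:key}
\D(q+\be,\xi)=D(q)+\sum_iL_i(q;e_i)-[\be]^2+2(\nabla q-\xi,m(\be))_\A ,
\end{equation}
where
\[
L_i(q;e):=2\langle\ell,\psi_ie\rangle-2a(q,\psi_ie)
+\int\psi_i\big(g(q+e)-g(q)\big)\,d\sigma .
\]
Write $y:=y(u)$. By (\ref{eq:state}),
\[
Y(\be):=-\sum_iL_i(y;e_i)=\Psi(y)+2(u,G\be)_\U-\Psi(y+\be).
\]
This functional is convex and $Y(0)=0$. The concavity of $g$ gives
$\Psi(\bq)\le\Psi(G\bq)$, and $g'(y)=2u$. Hence
\begin{equation}\label{eq:Y}
Y(\be)\ge Y(G\be)\ge0 .
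\end{equation}

\begin{Proposition}\label{pr:up}
The minimum of $\Dup$ over $L^2(\Omega,\mathbb R^d)$ is $J(u)$. Moreover, if
$\bq\in\mathbf V$, $\xi$, and numbers $\mu_i$ satisfy
\begin{multline}\label{eq:res}
\langle\ell,\psi_ie\rangle+(\hat v(q_i),\psi_ie)_\U
-(\theta_i\nabla q_i,\nabla e)_\A-(\xi,m_i(e))_\A\\
\le\mu_i\,(\theta_i\nabla e,\nabla e)_\A^{1/2},\quad\forall e\in H_i,
\end{multline}
for every $i$, then $\Dup(\xi)\le\D(\bq,\xi)+\sum_i\mu_i^2$.
\end{Proposition}
\begin{proof}
For every $\xi$, $\Dup(\xi)\ge\D(y,\xi)=J(u)$. By (\ref{eq:key}) and (\ref{eq:Y}),
equality holds for $\xi=\nabla y$. Denote the left side of (\ref{eq:res}) by
$\mathcal R_i(e)$. Since $g(q_i+e)\le g(q_i)+2\hat v(q_i)e$,
\[
\D(\bq+\be,\xi)-\D(\bq,\xi)\le2\sum_i\mathcal R_i(e_i)-[\be]^2\le\sum_i\mu_i^2 .
\qedhere
\]
\end{proof}

The next theorem shows that it is enough to minimize $\Dup$ over a finite dimensional
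set. Given $q\in\V$ and $\mu\ge0$, a pair $(\bq,\xi)$ is called a
\emph{$\mu$-solution for $q$} if
\begin{equation}\label{eq:sol}
\xi\in\nabla q+\Xi_n,\qquad\Pi_nm(\bq)=0,\qquad\Dup(\xi)\le\D(\bq,\xi)+\mu^2 .
\end{equation}
The last condition can be certified by the linear residual estimates (\ref{eq:res}).

\begin{Theorem}\label{th:coupled}
Let $q\in\V$ and $\delta:=\|(I-\Pi_n)\nabla(y(u)-q)\|_\A$. A $0$-solution for $q$
exists, and its field minimizes $\Dup$ over $\nabla q+\Xi_n$. Every $\mu$-solution
satisfies
\[
D(G\bq)\le J(u)\le\D(\bq,\xi)+\mu^2\le D(G\bq)+C_\eps(\eps\delta+\mu)^2 .
\]
\end{Theorem}
\begin{proof}
Let $\mathbf V_n:=\{\be\in\mathbf V\,|\,\Pi_nm(\be)=0\}$. This closed subspace
contains $\V$. If $\be\in\mathbf V_n$ and $[\be]=0$, then the $e_i$ are constants and
$m(\be)=\nabla G\be\in\Xi_n$. So $G\be=0$, and $\be=0$. Together with the Poincar\'e
inequality, this shows that $[\,\cdot\,]$ is an equivalent norm on $\mathbf V_n$.

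Let $\rho:=(I-\Pi_n)\nabla(y-q)$. For $\be\in\mathbf V_n$ and every
$\xi\in\nabla q+\Xi_n$, (\ref{eq:key}) reads
\[
\D(y+\be,\xi)=J(u)+f(\be),\qquad f(\be):=2(\rho,m(\be))_\A-Y(\be)-[\be]^2 .
\]
By Proposition \ref{pr:mis}, $\|m(\be)\|_\A\le\eps[\be]$ on $\mathbf V_n$. Therefore
\begin{equation}\label{eq:f}
f(\be)\le2\eps\delta[\be]-Y(\be)-[\be]^2 .
\end{equation}
Since $f+[\,\cdot\,]^2$ is concave and continuous, $f$ has a maximizer $\hat\be$ in
$\mathbf V_n$, and
\begin{equation}\label{eq:strong}
[\be-\hat\be]^2\le f(\hat\be)-f(\be),\quad\forall\be\in\mathbf V_n .
\end{equation}
Taking $\be=0$ and using (\ref{eq:f}) gives $[\hat\be]\le\eps\delta$.

The derivative of $\D(\cdot,\nabla q)$ at $y+\hat\be$ vanishes on the kernel of the
finite rank operator $\Pi_nm$. So it equals $2(\zeta,m(\cdot))_\A$ for some
$\zeta\in\Xi_n$. By concavity, $y+\hat\be$ maximizes $\D(\cdot,\nabla q+\zeta)$ on all
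of $\mathbf V$. Thus $(y+\hat\be,\nabla q+\zeta)$ is a $0$-solution. The field of any
$0$-solution is a minimizer, because $\Dup\ge J(u)+f(\hat\be)$ on $\nabla q+\Xi_n$.

Now let $(\bq,\xi)$ be a $\mu$-solution and $\be:=\bq-y$. The first two inequalities of
the theorem follow from (\ref{eq:dual}) and Proposition \ref{pr:up}. By (\ref{eq:sol}),
$f(\hat\be)\le f(\be)+\mu^2$, so (\ref{eq:strong}) gives $[\be]\le\eps\delta+\mu$. By
(\ref{eq:key}), (\ref{eq:Y}), and Proposition \ref{pr:mis},
\[
D(G\bq)=J(u)-Y(G\be)-\en{G\be}^2\ge J(u)-Y(\be)-(1+\eps)^2[\be]^2 .
\]
When this is combined with (\ref{eq:f}), the nonlinear term $Y(\be)$ cancels:
\[
\D(\bq,\xi)+\mu^2-D(G\bq)\le\mu^2+2\eps\delta[\be]+(2\eps+\eps^2)[\be]^2
\le C_\eps(\eps\delta+\mu)^2 .\qedhere
\]
\end{proof}

\begin{Remark}\label{re:ball}
The proof uses three properties of $\Psi$. It is concave and continuously
differentiable, it agrees on $\V$ with the last term of $D$, and
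$\Psi(\bq)\le\Psi(G\bq)$. For the constraint $\|v\|_\U\le r_0$, also considered in
\cite{Mali}, these properties hold with
\[
\Psi(\bq):=\min\Big\{\sum_i\int\psi_i\big(\alpha(v_i-u^d)^2+2v_i(q_i-y^d)\big)d\sigma
\ \Big|\ \sum_i\int\psi_iv_i^2\,d\sigma\le r_0^2\Big\}.
\]
Indeed, the minimized functional is strongly convex in $(v_i)$ and affine in $\bq$. The
other two properties follow from Jensen's inequality for $\sum_i\psi_iv_i$ and from
the choice of equal $v_i$. Theorem \ref{th:coupled} thus extends to this case, where
the patches share one further scalar constraint.
\end{Remark}

A cheaper choice is to omit the minimization over $\Xi_n$ and to take
$\xi=\nabla q_h$, where $q_h\in\V$ satisfies
\begin{equation}\label{eq:gal}
a(q_h,\psi_i)=\langle\ell,\psi_i\rangle+(\hat v(q_h),\psi_i)_\U
\quad\text{for all free vertices.}
\end{equation}
This holds for the maximizer of $D$ in a Lagrange finite element space of any degree
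on $\mathcal T$. Take $n=0$ and define
\begin{align*}
\overline\eta_i^2&:=\sup_{e\in H_i}\Big\{L_i(q_h;e)
-\frac1{d+1}\int_{\omega_i}\A\nabla e\cdot\nabla e\,dx\Big\},\\
\underline\eta_i^2&:=\sup\big\{D(q_h+w)-D(q_h)\,\big|\,w\in\V,\ w=0
\text{ outside }\omega_i\big\}.
\end{align*}
The price of omitting the coupling is expressed by
\[
t_i:=\frac{h_i^{d_\sigma+2-d}}\alpha,\qquad
\Phi(t):=\begin{cases}\log(3+t),&d=2,\\ (1+t)^{(d-2)/d_\sigma},&d\ge3.\end{cases}
\]

\begin{Theorem}\label{th:local}
If $q_h\in\V$ satisfies (\ref{eq:gal}), then
\[
\frac1{d+1}\sum_i\underline\eta_i^2\le J(u)-D(q_h)\le\sum_i\overline\eta_i^2,
\qquad\overline\eta_i^2\le C\,\Phi(t_i)\,\underline\eta_i^2 .
\]
The constant $C$ depends only on $d$, the shape regularity of $\mathcal T$, and the
global eigenvalue bounds of $\A$.
\end{Theorem}
\begin{proof}
By (\ref{eq:key}), $\Dup(\nabla q_h)=D(q_h)+\sum_i\overline\eta_i^2$, which gives the
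upper bound. Let $w_i\in\V$ vanish outside $\omega_i$. At most $d+1$ of these
functions are non-zero on an element. Pointwise concavity therefore gives
\[
D\Big(q_h+\frac1{d+1}\sum_iw_i\Big)-D(q_h)
\ge\frac1{d+1}\sum_i\big(D(q_h+w_i)-D(q_h)\big),
\]
and the lower bound follows from (\ref{eq:dual}).

For the last inequality, fix $i$. Write $h=h_i$, $L_i(e)=L_i(q_h;e)$,
$\|e\|_1^2:=\|\nabla e\|_{\omega_i}^2+h^{-2}\|e\|_{\omega_i}^2$, and
\[
R(w):=2\langle\ell,w\rangle+2(\hat v(q_h),w)_\U-2a(q_h,w).
\]
Let $0<\lambda\le1$, and take $w=\lambda\psi_ie$ in the definition of
$\underline\eta_i$. The increment $g(q_h+w)-g(q_h)$ is at least
$\lambda\psi_i(g(q_h+e)-g(q_h))$ by concavity. It is also at least
$2\hat v(q_h)w-w^2/\alpha$. These two bounds give
\begin{align}
L_i(e)&\le\lambda^{-1}\underline\eta_i^2+C\lambda\|e\|_1^2,\label{eq:a}\\
R(\psi_ie)&\le\lambda^{-1}\underline\eta_i^2+C\lambda\|e\|_1^2
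+\frac\lambda\alpha\int_{\overline\omega_i}e^2\,d\sigma .\label{eq:b}
\end{align}
It suffices to show that
\begin{equation}\label{eq:goal}
L_i(e)\le2\lambda^{-1}\underline\eta_i^2+C\lambda\Phi(t_i)\|\nabla e\|_{\omega_i}^2,
\quad\forall e\in H_i,
\end{equation}
since $\lambda$ can then be chosen as a small multiple of $1/\Phi(t_i)$. If $x_i$ is
not free, (\ref{eq:goal}) follows from (\ref{eq:a}) and the Friedrichs inequality.

Let $x_i$ be free. Concavity gives $L_i(e)\le R(\psi_ie)$, and $R(\psi_i)=0$ by
(\ref{eq:gal}). So $e$ may be assumed non-constant. Let $c$ be its mean over
$\omega_i$. The Poincar\'e, Sobolev, and trace inequalities give
\[
\int_{\overline\omega_i}|e-c|^r\,d\sigma
\le h^{d_\sigma}\big(C_rh^{1-d/2}\|\nabla e\|_{\omega_i}\big)^r
\]
with $r=2d_\sigma/(d-2)$ if $d\ge3$. If $d=2$, this holds for all $r\ge2$ with
$C_r=C\sqrt r$ \cite{Trudinger}; the boundary case follows by applying the $W^{1,1}$
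trace inequality to $|e-c|^r$. For $d=2$, take $r=2+\log(1+t_i)$. In both cases,
$K:=C_r(1+t_i)^{1/r}h^{1-d/2}\|\nabla e\|_{\omega_i}$ satisfies
\begin{equation}\label{eq:K}
h^{d-2}K^2\le C\Phi(t_i)\|\nabla e\|_{\omega_i}^2,\qquad
\int_{\overline\omega_i}|e-c|^r\,d\sigma\le\frac{h^{d_\sigma}K^r}{1+t_i}.
\end{equation}

If $|c|\le K$, then (\ref{eq:a}) gives (\ref{eq:goal}). Let $c>K$; the case $c<-K$ is
symmetric. Put
\[
e_1:=\min\{c-K,\max\{e,0\}\},\qquad e_2:=e-e_1,\qquad\phi:=c-K-e_1 .
\]
Then $e_1e_2\ge0$, $0\le\phi\le(|e-c|-K)^+$, and $e_2=(e-c)+K+\phi$. The gradients of
$e_2$ and $\phi$ are bounded by $|\nabla e|$. By (\ref{eq:K}),
\begin{gather*}
\|e_2\|_1^2+\|\phi\|_1^2\le C\Phi(t_i)\|\nabla e\|_{\omega_i}^2,\\
\frac1\alpha\int_{\overline\omega_i}\phi^2\,d\sigma
\le\frac{K^{2-r}}\alpha\int_{\overline\omega_i}|e-c|^r\,d\sigma\le h^{d-2}K^2 .
\end{gather*}
A concave function that vanishes at zero is subadditive on each half-line. Hence
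\[
L_i(e)\le L_i(e_2)+L_i(e_1)\le L_i(e_2)+R(\psi_ie_1)=L_i(e_2)+R(-\psi_i\phi).
\]
Applying (\ref{eq:a}) to $e_2$ and (\ref{eq:b}) to $-\phi$ proves (\ref{eq:goal}).
\end{proof}

\begin{Remark}
The usual argument applies (\ref{eq:b}) to $e-c$ and gives the factor $1+t_i$. For
distributed control, the truncation reduces $1+h_i^2/\alpha$ to its logarithm if
$d=2$, and to its cube root if $d=3$.
\end{Remark}

\subsection{Estimates for the error quantity}

\begin{Theorem}\label{th:main}
In the setting of Sect.~\ref{se:mod}, let $v\in\Uad$ and $q\in\V$ be arbitrary, and let
$\maj$ satisfy (\ref{eq:maj}).

{\rm(i)} Let $n\ge0$, let $(\bq,\xi)$ be a $\mu$-solution for $q$, and put
\[
\errlow^2:=\Jlow(v,q)-\D(\bq,\xi)-\mu^2,\qquad
\errup^2:=\Jlow(v,q)+\maj^2-D(G\bq).
\]
Then $\errlow^2\le\err^2(v)\le\errup^2$ and, with the constants (\ref{eq:eps}),
\begin{equation}\label{eq:width}
\errup^2-\errlow^2\le\maj^2+C_\eps\big(\eps\,(\err(v)+\maj)+\mu\big)^2 .
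\end{equation}
In particular,
\begin{equation}\label{eq:two}
\frac{\errup-\sqrt{C_\eps}\,\mu}{\sqrt{1+C_\eps\eps^2}}-\maj\ \le\ \err(v)\ \le\ \errup .
\end{equation}

{\rm(ii)} If $q_h$ satisfies (\ref{eq:gal}), then
\[
\Jlow(v,q)-D(q_h)-\sum_i\overline\eta_i^2\le\err^2(v)\le\Jlow(v,q)+\maj^2-D(q_h).
\]
These bounds differ by at most $\maj^2+C\max_i\Phi(t_i)\,(J(u)-D(q_h))$, where $C$ has
the same dependencies as in Theorem \ref{th:local}.
\end{Theorem}
\begin{proof}
By (\ref{eq:mikh}), $\Jlow(v,q)\le J(v)\le\Jlow(v,q)+\maj^2$. Subtract the enclosure of
$J(u)$ from Theorem \ref{th:coupled}. By (\ref{eq:err}),
\[
\delta\le\en{y(u)-y(v)}+\en{y(v)-q}\le\err(v)+\maj ,
\]
which gives (\ref{eq:width}). Since $\errlow^2\le\err^2(v)$, it follows that
\[
\errup^2\le(\err(v)+\maj)^2+C_\eps\big(\eps(\err(v)+\maj)+\mu\big)^2 .
\]
The triangle inequality in $\mathbb R^2$ yields (\ref{eq:two}). Part (ii) follows in
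the same way from Theorem \ref{th:local}.
\end{proof}

\begin{Remark}
Already for $n=0$, which means $d$ coupling parameters per element, (\ref{eq:two}) is a
two-sided estimate whose constants depend only on $d$ and $\kappa$. If $\eps\le1$ and
$\maj,\mu\le\eps\,\err(v)$, then (\ref{eq:width}) gives
\[
\errup^2-\errlow^2\le\frac{46\,d\,(1+\kappa)^2}{n+1}\,\err^2(v).
\]
So the gap closes, as in \cite[Th.~3.5]{Mali}, and it does so at one rate for all
$\alpha$, $u_\pm$, $\ell$, $y^d$, $u^d$, and $v$. The mesh $\mathcal T$ need not be
related to the method that produced $v$ or $q$.
\end{Remark}

\section{Examples and algorithms}

\subsection{Examples}
\label{se:ex}

Throughout this subsection, $\A={\rm Id}$. The upper bound of \cite[Th.~3.5]{Mali}
with auxiliary state $q_2$ is at least $J(v)-D(q_2)$. The first example shows that it
has no property like (\ref{eq:two}) when $q_2$ ranges over a fixed finite dimensional
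space.

\begin{Example}\label{ex:fixed}
Consider distributed control without constraints. Let $W\subset\V$ be finite
dimensional and $z\in C_0^\infty(\Omega)\setminus W$. Take $\ell=0$, $u^d=0$, and
$y^d=z-\alpha\Delta z$. Then $u=-\Delta z$ and $y(u)=z$. For $v=0$, the state $q=0$ is
exact, and $\err^2(0)=\en z^2+\alpha\|\Delta z\|^2$ stays bounded as $\alpha\to0$.
However, for every $q_2\in W$,
\[
J(0)-D(q_2)=\err^2(0)+\en{q_2-z}^2+\tfrac1\alpha\|q_2-z\|^2
\ge\tfrac1\alpha\,{\rm dist}_{L^2}^2(z,W).
\]
\end{Example}

The next result shows that the factor $\Phi$ is sharp. It also shows that some
coupling between the patches is necessary for uniform efficiency.

\begin{Theorem}\label{th:sharp}
Fix $d$, the type of control, and integers $p,k\ge1$. Let $q_h$ maximize $D$ over the
Lagrange elements of degree $p$ on a uniform mesh of size $h$. Let
$\eta^2=\sum_i\eta_i^2$, where $\eta_i$ depends only on the mesh, on $\alpha$, and on
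the data and $q_h$ within distance $kh$ of $x_i$. Assume that $J(u)-D(q_h)\le\eta^2$
for all problems of Sect.~\ref{se:mod}. Then, for every sufficiently large $t$, there
is a problem on a cube with $h^{d_\sigma+2-d}/\alpha=t$ and
\[
\eta^2\ge c\,\Phi(t)\,\big(J(u)-D(q_h)\big)>0,\qquad c=c(d,p,k)>0 .
\]
\end{Theorem}
\begin{proof}
Let $h=1$, $\alpha=1/t$, $y^d=0$, and $u^d=0$. Choose an integer $b>2k+\sqrt d$ and an
even integer $N\ge\Phi(t)$. Divide $\Omega:=(0,3Nb)^d$ into unit cubes, each with the
Kuhn triangulation. For distributed control, let $\Gamma_D=\partial\Omega$ and
$z_0=Nb$. For boundary control, let $\Gamma_N$ be the bottom face and $z_0=0$. Divide
the slab $(Nb,2Nb)^{d-1}\times(z_0,z_0+b)$ into $N^{d-1}$ cubes $Q_j$ of side $b$.

In each $\overline Q_j$, choose an element $S_j$, or a face $S_j$ on $\Gamma_N$ in the
boundary case. Choose them in the same position in every cube, so that they are more
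than $2k$ apart. Let $B_j\subset S_j$ be the $d_\sigma$-dimensional ball about the
barycenter with $\sigma(B_j)=1/t$. Its radius $\varrho$ is proportional to
$t^{-1/d_\sigma}$. Let $\beta_j$ be the $L^2(S_j,\sigma)$ projection of
$t\mathbf 1_{B_j}$ onto the polynomials of degree $p$, extended by zero. Then
$\int\beta_j\,d\sigma=1$ and $|\beta_j|\le C$. For signs $s=(s_j)$, set
\[
u_\pm:=\pm t\sum_j\mathbf 1_{B_j},\qquad
\langle\ell,w\rangle:=\sum_js_j\int(\beta_j-t\mathbf 1_{B_j})\,w\,d\sigma .
\]
The load vanishes on the finite element space, and $\hat v(0)=0$. Hence $q_h=0$ and
$D(q_h)=0$.

Suppose first that the signs alternate in the first coordinate direction. The control
$v=t\sum_js_j\mathbf 1_{B_j}$ is admissible, $\alpha\|v\|_\U^2=N^{d-1}$, and the total
load in (\ref{eq:state}) is $\sum_js_j\beta_j$. Group the cubes into disjoint adjacent
pairs with opposite signs. On each pair, the Poincar\'e and trace inequalities give
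\[
\Big|\int(\beta_j-\beta_{j'})\,w\,d\sigma\Big|\le C\|\nabla w\|_{Q_j\cup Q_{j'}} .
\]
Therefore
\begin{equation}\label{eq:alt}
0<J(u)\le J(v)\le CN^{d-1}.
\end{equation}

Suppose next that all signs are equal. Choose $\chi\in\V$ equal to one within distance
one of the slab, with $\|\nabla\chi\|^2\le CN^{d-2}$. Let $\zeta_j$ be radial about the
center of $B_j$, equal to one up to radius $\varrho$, zero beyond radius
$\sqrt\varrho$, and harmonic in between. Then $\|\nabla\zeta_j\|^2\le C/\Phi(t)$. The
function $w:=\chi-\sum_j\zeta_j$ vanishes on every $B_j$, so $g$ vanishes at all
multiples of $w$. Moreover,
$\int\beta_jw\,d\sigma\ge1-C\varrho^{d_\sigma/2}\ge\frac12$ for large $t$. Maximizing
$D$ over the multiples of $w$ gives
\begin{equation}\label{eq:same}
J(u)\ge\frac{\langle\ell,w\rangle^2}{\|\nabla w\|^2}
\ge\frac{cN^{2d-2}}{N^{d-2}+N^{d-1}/\Phi(t)}\ge\frac c2\,N^{d-1}\Phi(t).
\end{equation}

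Each $\eta_i$ depends on at most one sign. Thus $\eta^2(s)+\eta^2(-s)$ is the same for
all $s$, and by (\ref{eq:same}) it is at least $cN^{d-1}\Phi(t)$. By (\ref{eq:alt}),
one of the two alternating patterns has the required property.
\end{proof}

The bounds $u_\pm$ in this proof are rough. For the indicators of Theorem
\ref{th:local}, the logarithm also occurs with constant bounds and a piecewise
polynomial load.

\begin{Example}
Consider distributed control on $\Omega=(-\frac32,\frac32)^2$ with
$\Gamma_D=\partial\Omega$. Divide $\Omega$ into unit squares, each cut by both
diagonals. Let $Z(x)$ be the area of the intersection of $x+[-\frac12,\frac12]^2$ with
$\{|z_1|+|z_2|\le1\}$. This is a $C^1$ piecewise quadratic function in $\V$
\cite{Zwart}. It attains its maximum only at the origin, near which $Z=1-|x|^2$.

For small $\beta>0$, take $u_-=0$, $u_+=\infty$, $y^d=0$, $\alpha=\pi\beta/2$, and
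$u^d=(\beta-1)/\alpha$. Then $\hat v(-Z)=(\beta-|x|^2)^+/\alpha$ has integral $\beta$.
Its $L^2$ projection $P$ onto discontinuous piecewise quadratics satisfies
$|P|\le C\beta$. With the load $\ell=\Delta Z-P$, the Galerkin solution of degree two
is $q_h=-Z$, and
\[
J(u)-D(q_h)\le J(0)-D(q_h)=\en{y(0)-q_h}^2+\alpha\|\hat v(q_h)\|^2\le C\beta^2 .
\]

Let $x_i=0$. Let $\zeta$ vanish for $|x|\le\beta^{1/4}$, equal one for
$|x|\ge\beta^{1/8}$, and be harmonic in between, so that
$\|\nabla\zeta\|^2=16\pi/|\log\beta|$. Put $e=-\frac1{20}\beta|\log\beta|\,\zeta$. Where
$e\ne0$, one has $q_h+e\ge\beta-1$. Hence $g(q_h+e)=g(q_h)$ and
$L_i(q_h;e)=-2(P,\psi_ie)_\U$. Since $(P,\psi_i\zeta)_\U=\beta(1+o(1))$,
\[
\overline\eta_i^2\ge\Big(\frac1{10}-\frac{\pi}{75}+o(1)\Big)\beta^2|\log\beta|
\ge c\,|\log\alpha|\,\big(J(u)-D(q_h)\big).
\]
\end{Example}

\subsection{Algorithms}
\label{se:alg}

The bounds of Theorem \ref{th:main}(i) are evaluated as follows.
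\begin{enumerate}
\item Compute an approximation $q$ of $y(v)$ and a majorant $\maj$.
\item Choose finite dimensional subspaces of the $H_i$ that contain the constants at
free vertices. On their product, maximize $\D(\cdot,\nabla q)$ subject to
$\Pi_nm(\bq)=0$. With the multiplier $\zeta\in\Xi_n$, set $\xi=\nabla q+\zeta$.
\item Compute numbers $\mu_i$ that satisfy (\ref{eq:res}) with a guaranteed estimator
for linear problems, and set $\mu^2=\sum_i\mu_i^2$.
\item Evaluate $\errlow^2$ and $\errup^2$. If $\mu$ dominates in (\ref{eq:width}),
enlarge the local spaces and repeat.
\end{enumerate}
The bounds are guaranteed after every pass. The number of coupling parameters stays
fixed, but the local spaces may have to grow as $\alpha\to0$.

If explicit efficiency constants are not required, the boundary value problems on the
patches can be avoided by using local copies on a whole hierarchy of meshes. Let
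$\mathcal T_l$ result from $l$ uniform (Freudenthal) refinements of $\mathcal T$, with
quantities $x_i^l$, $\psi_i^l$, $\omega_i^l$, and $H_i^l$. Let $k\ge0$ satisfy
$2^{-k(d_\sigma+2-d)}\le\alpha$. Denote by $P_i^l\subset H_i^l$ the functions that are
piecewise affine on $\mathcal T_l$. These spaces have bounded dimension. If
$\psi_i^{l-1}(x_j^l)>0$, then $\omega_j^l\subset\omega_i^{l-1}$, and restriction maps
$P_i^{l-1}$ into $P_j^l$.

Given $v\in\Uad$ and $q\in\V$, set
\[
\gamma(s):=\alpha(v-u^d)^2+2v\,(q+s-y^d)-g(q+s)\ge0 .
\]
Starting from level $k$, define convex functions on $P_i^l$ by
\begin{align*}
F_i^k(p)&:=\int\psi_i^k\,\gamma(p)\,d\sigma,\\
E_i^l(p)&:=\min_{p'\in P_i^l}\Big\{4^l\int\psi_i^l\,(p'-p)^2\,dx+F_i^l(p')\Big\},\\
F_i^{l-1}(p)&:=\sum_j\psi_i^{l-1}(x_j^l)\,E_j^l(p).
\end{align*}
Then start from $\bar p_j^0:=0$. Let $p_j^l$ be the minimizer in $E_j^l(\bar p_j^l)$,
and put $\bar p_j^{l+1}:=\sum_i\psi_i^l(x_j^{l+1})\,p_i^l$. Finally, set
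\[
\tilde w:=\sum_j\psi_j^kp_j^k,\qquad
\tilde\eta^2:=\en{\tilde w}^2+\int\gamma(\tilde w)\,d\sigma .
\]

\begin{Theorem}
Let $v\in\Uad$, $q\in\V$, and let $\maj$ satisfy (\ref{eq:maj}). Then
\[
C^{-1}\tilde\eta-\maj\le\err(v)\le\tilde\eta+\maj ,
\]
where $C$ depends only on $\mathcal T$, $\Gamma_D$, and the eigenvalue bounds of $\A$.
\end{Theorem}
\begin{proof}
By (\ref{eq:mikh}) and (\ref{eq:dual}),
\[
\err^2(v)=\min_{w\in\V}\Big\{\en{y(v)-q-w}^2+\int\gamma(w)\,d\sigma\Big\}.
\]
Hence $|\err(v)-\sqrt{\mathcal K}|\le\maj$, where
$\mathcal K:=\min_{w\in\V}\{\en w^2+\int\gamma(w)\,d\sigma\}\le\tilde\eta^2$. It remains
to prove that $\tilde\eta^2\le CE$ and $E\le C\mathcal K$ for $E:=\sum_iE_i^0(0)$.

Let $w_l:=\sum_j\psi_j^l(p_j^l-\bar p_j^l)$. The relation
$\psi_i^{l-1}=\sum_j\psi_i^{l-1}(x_j^l)\psi_j^l$ shows that $\tilde w=\sum_{l\le k}w_l$.
By convexity, $\sum_iF_i^{l-1}(p_i^{l-1})\ge\sum_jE_j^l(\bar p_j^l)$. Induction and
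Jensen's inequality give
\[
E\ge\sum_{l\le k}4^l\|w_l\|^2+\int\gamma(\tilde w)\,d\sigma .
\]
Each $w_l$ is continuous and piecewise quadratic on $\mathcal T_l$. For $l\le l'$,
integration by parts on the elements of $\mathcal T_l$ and inverse inequalities give
\[
\Big|\int_\Omega\nabla w_l\cdot\nabla w_{l'}\,dx\Big|
\le C\,2^{(l-l')/2}\,2^l\|w_l\|\;2^{l'}\|w_{l'}\| .
\]
Summation yields $\tilde\eta^2\le CE$.

Let $w\in\V$. Let $Q_l$ be the $L^2$ projection onto the piecewise affine functions of
$\V$ on $\mathcal T_l$, with $Q_{-1}:=0$. Choosing $p'=Q_lw$ at every vertex of level
$l$ gives
\[
E\le\sum_{l\le k}4^l\|(Q_l-Q_{l-1})w\|^2+\int\gamma(Q_kw)\,d\sigma .
\]
The sum is at most $C\|\nabla w\|^2$ by the multilevel norm equivalence of
\cite{BY,Oswald}. Since $\gamma\ge0$ and $\gamma'$ has Lipschitz constant $2/\alpha$,
the function $\sqrt\gamma$ has Lipschitz constant $\alpha^{-1/2}$. Therefore
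\[
\int\gamma(Q_kw)\,d\sigma\le2\int\gamma(w)\,d\sigma+\frac2\alpha\|w-Q_kw\|_\U^2 .
\]
The approximation property and $H^1$ stability of $Q_k$, together with the trace
inequality in the boundary case, give
\[
\|w-Q_kw\|_\U^2\le C\,2^{-k(d_\sigma+2-d)}\|\nabla w\|^2\le C\alpha\|\nabla w\|^2 .
\]
Thus $E\le C\mathcal K$.
\end{proof}

Every minimization in this recursion has bounded dimension. However, the minimizations
are nested, and their number grows as $\alpha\to0$. Work estimates and numerical tests
for both procedures are left for further study.

\end{document}
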